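\documentclass[reqno]{siamltex}

\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsmath, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\Tar}{\mathcal{T}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Loss of Fractional Regularity in Impulse Control of\\ Multidimensional Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis, Guo and Wu proved $W^{2,p}_{\loc}$ regularity of the value function for impulse control of nondegenerate jump diffusions. We show that in dimension $n\ge15$ the order two cannot be raised, even for smooth data. For a Brownian motion with finitely many jump sizes, a $C^\infty$ running cost and the transaction cost $K+\sum_i|\xi_i|$, the value function may lie in no space $W^{2+\theta,1}_{\loc}$, $\theta>0$. The jumps cause this loss: without them, smooth data and a semialgebraic transaction cost give $W^{2+\theta,p}_{\loc}$ regularity for all $\theta<1/p$, in every dimension.
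\end{abstract}

\section{Introduction}

This paper asks how many derivatives the value function of an impulse control problem must have when the coefficients and the running cost are smooth.

The state is an $n$-dimensional jump diffusion. Under a control $V=(\tau_1,\xi_1;\tau_2,\xi_2;\ldots)$ it satisfies
\begin{equation}\label{sde}
dX(t)=\mu(X(t^-))dt+\sigma(X(t^-))dW(t)+\int j(X(t^-),z)\widetilde N(dt,dz)+\sum_i\delta(t-\tau_i)\xi_i,\quad X(0)=x,
\end{equation}
where $W$ is a Brownian motion and $\widetilde N$ is an independent compensated Poisson random measure with L\'evy measure $\nu$. Given a running cost $f$, a transaction cost $B$ and a discount rate $r>0$, the value function is
\begin{equation}\label{value}
u(x)=\inf_VJ_x[V],\qquad J_x[V]=\E_x\Big(\int_0^\infty e^{-rt}f(X(t))dt+\sum_ie^{-r\tau_i}B(\xi_i)\Big).
\end{equation}

\paragraph{HJB and Higher Regularity}
The value function solves
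\begin{equation}\label{HJB}\tag{HJB}
\max(\Ell u-f,\,u-\M u)=0\quad\text{in }\Rn,
\end{equation}
where $\M\phi(x)=\inf_\xi(\phi(x+\xi)+B(\xi))$ and, with $A=\frac12\sigma\sigma^{\mathsf T}$,
\[
\Ell\phi=-\tr(AD^2\phi)-\mu\cdot D\phi+r\phi-\int[\phi(x+j(x,z))-\phi(x)-j(x,z)\cdot D\phi(x)]\nu(dz).
\]
For diffusions, Caffarelli and Friedman \cite{CF} proved interior $C^{1,1}$ estimates for the classical problem in a bounded domain (see also \cite{Jain}), and Guo and Wu \cite{GW} proved $u\in W^{2,p}_{\loc}$ in the whole space. Davis, Guo and Wu \cite{DGW} obtained $u\in W^{2,p}_{\loc}$, $p<\infty$, for jumps of finite variation, and stressed that the jumps cost no regularity. Their theorem was extended to jumps of infinite variation in \cite{BEM} and to a finite horizon in \cite{CG}.

All these results stop at two derivatives. The familiar obstruction to going further is a jump of $D^2u$ across the free boundary, but this excludes $W^{2+\theta,p}$ only for $\theta\ge1/p$. For the obstacle problem with smooth data the whole range $\theta<1/p$ is in fact attained, because the Laplacian of the solution has locally bounded variation \cite{Brezis,BK}. It is natural to expect the same for \eqref{HJB} with smooth data and fixed plus proportional costs, with or without jumps. We know of no earlier work that settles either case.

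\paragraph{Our work}
The expectation is right for diffusions and wrong for jump diffusions.

Our main result, Theorem \ref{thm main}, is an example in each dimension $n\ge15$ that satisfies all the assumptions of \cite{DGW}. The uncontrolled process is a Brownian motion plus a compound Poisson process with finitely many jump sizes and any prescribed positive rate. The transaction cost is $K+\sum_i|\xi_i|$, and $f$ is smooth and constant outside a compact set. Yet $u\notin W^{2+\theta,p}_{\loc}$ for every $\theta>0$ and $p\ge1$. Moreover, $f$ can be chosen so that $D^2u$ violates any given modulus of continuity in $L^1_{\loc}$.

In contrast, Theorem \ref{thm smooth} gives $u\in W^{2+\theta,p}_{\loc}$ for all $\theta<1/p$, in every dimension. Besides the assumptions of \cite{DGW}, it requires smooth $\mu,\sigma,f$, a semialgebraic $B$, and jumps that are either absent or state independent with a smooth compactly supported L\'evy density. So the agreement between diffusions and jump diffusions found in \cite{DGW} ends exactly at two derivatives.

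The example is a feedback loop between the two nonlocal terms of \eqref{HJB}. The jumps carry the singularities of $u$ from the action region to the points where impulses land, and ellipticity smooths them by two derivatives on the way. The operator $\M$ then minimizes a function of finite smoothness over many variables. As in Whitney's counterexample to Sard's theorem \cite{Whitney}, the critical values of such a function can fill a set of positive measure. We use this to make $\M$ return the very singularities that the jumps took in.

Producing a large set of critical values as a sum of thin Cantor sets is a known device \cite{Grinberg}. The regularity of extrema of smooth families was studied by Kiselman \cite{Kiselman} and Yomdin \cite{Yomdin,YC}, and the proof of Theorem \ref{thm smooth} combines Yomdin's method of semialgebraic approximation with an estimate of the type in \cite{BK}. The additional difficulty in the example is that the family being minimized is $u$ itself, so its singularities must be generated from smooth data.

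\section{Assumptions and Notations}\label{sec assumptions}

A control is admissible if the $\tau_i$ are positive stopping times, strictly increasing while finite and tending to infinity, and each $\xi_i$ is $\mathcal F_{\tau_i}$-measurable. The standing assumptions of \cite{DGW} are as follows.
\begin{itemize}
\item[\textbf{(A1)}] The maps $\mu$, $\sigma$ and $j(\cdot,z)$ are Lipschitz with constants $C_\mu$, $C_\sigma$ and $C_j(z)$, where $C_j\in L^1\cap L^2(\nu)$. Also $j(x,\cdot)\in L^1(\nu)$ for every $x$.
\item[\textbf{(A2)}] The matrix $A(x)$ is uniformly positive definite.
\item[\textbf{(A3)}] The function $f$ is nonnegative and Lipschitz.
\item[\textbf{(A4)}] The function $B$ is continuous away from $0$, $\inf B=K>0$, $B(\xi)\to\infty$ as $|\xi|\to\infty$, and $B(\xi_1)+B(\xi_2)\ge B(\xi_1+\xi_2)+K$.
\item[\textbf{(A5)}] $r>2C_\mu+C_\sigma^2+\int C_j^2\,d\nu$.
\end{itemize}
From now on $j(x,z)=z$, and $\nu$ is a finite measure on $\Rn$ with compact support. Put
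\[
\Lambda=\nu(\Rn),\qquad \rho=r+\Lambda,\qquad T\phi(x)=\int\phi(x+z)\nu(dz).
\]
Then $\Ell=L-T$, where $L\phi=-\tr(AD^2\phi)-(\mu-\int z\,\nu(dz))\cdot D\phi+\rho\phi$.

By the \emph{model problem} we mean the case
\begin{equation}\label{model}
\sigma=\sqrt2\,I,\qquad \mu=\int z\,\nu(dz),\qquad B(\xi)=K+|\xi|_1,\quad |\xi|_1=\sum_i|\xi_i|.
\end{equation}
Here $L=\rho-\Delta$, and (A1), (A2), (A4), (A5) hold for every $r>0$.

The continuation region is $\C=\{u<\M u\}$. For $0<\theta<1$, $W^{2+\theta,p}$ is the usual Sobolev--Slobodeckij space. ``Smooth'' means $C^\infty$. A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0^+)=0$.

\section{Preliminary Results}

We begin with what we need from \cite{DGW}.

\begin{lemma}\label{lem DGW}
Assume {\rm(A1)--(A5)} and let $\sigma$ be smooth. Then $u$ and $\M u$ are Lipschitz, $\M u$ is locally semiconcave, $u\in W^{2,p}_{\loc}$ for all $p<\infty$, and \eqref{HJB} holds almost everywhere. For each bounded set $\co$ there is a compact set $D\subset\C$ such that
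\[
\M u(x)=\inf_{y\in D}\,(u(y)+B(y-x)),\qquad x\in\co.
\]
\end{lemma}
\begin{proof}
See \cite[\S\S3--6]{DGW}; we recall the argument for the last claim. Suppose that $x\in\co$ and $u(y)+B(y-x)\le\M u(x)+K/2$. Then $y$ lies in a bounded set, since $u\ge0$ and $B$ is coercive. By (A4), $\M u(x)\le\M u(y)+B(y-x)-K$, so $u(y)\le\M u(y)-K/2$.
\end{proof}

The next statement is the standard theory of the obstacle problem \cite[Chapter 1]{Friedman}, together with the maximum principle for strong solutions.

\begin{lemma}\label{lem obstacle}
Let $\Omega$ be a smooth bounded domain, and let $L$ have smooth coefficients and satisfy {\rm(A2)}. Let $F\in L^\infty(\Omega)$ and $g,\phi\in C^{1,1}(\overline\Omega)$, with $\phi\le g$ on $\partial\Omega$. Then
\[
\max(Lv-F,\,v-g)=0\ \text{ a.e.\ in }\Omega,\qquad v=\phi\ \text{ on }\partial\Omega
\]
has a unique solution in $\bigcap_{p<\infty}W^{2,p}(\Omega)$. It is the largest subsolution, that is, the largest function in this class with $Lv\le F$ and $v\le g$ in $\Omega$ and $v\le\phi$ on $\partial\Omega$.
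\end{lemma}

We shall identify the value function by the usual verification argument.

\begin{lemma}\label{lem verification}
In the model problem, let $f$ be bounded and continuous. Suppose that $w$ is bounded and uniformly continuous, $\Delta w\in L^\infty(\Rn)$, and $\max(\Ell w-f,\,w-\M w)=0$ almost everywhere. Then $w=u$.
\end{lemma}
\begin{proof}
Choose a bounded Borel representative $F$ of $\Ell w$ with $F\le f$ everywhere and $F=f$ on $\{w<\M w\}$. Let $G=(\rho-\Delta)^{-1}$, which is convolution with a positive kernel of mass $1/\rho$. Then $w=G(F+Tw)$, so $w=\sum_{k\ge0}(GT)^kGF$. This series is the $r$-resolvent of the uncontrolled process applied to $F$. By the strong Markov property, for any admissible control and with $\tau_0=0$,
\[
\E\,e^{-r\tau_i}w(X(\tau_i))=\E\Big(\int_{\tau_i}^{\tau_{i+1}}e^{-rt}F(X(t))dt+e^{-r\tau_{i+1}}w(X(\tau_{i+1})-\xi_{i+1})\Big).
\]
Summing over $i$ and using $w\le\M w$ gives $w\le u$.

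Now intervene on each entry into the closed set $Z=\{w=\M w\}$, using a Borel choice of minimizer in $\M w$. As in Lemma \ref{lem DGW}, each impulse lands in $\{w\le\M w-K\}$, which is at positive distance from $Z$. The uncontrolled paths are c\`adl\`ag, so this control is admissible if $x\notin Z$. For it all the inequalities above are equalities. If $x\in Z$, wait until time $\ve$, use this rule from then on, and let $\ve\to0$.
\end{proof}

\section{Cantor Staircases and Minimum Functions}\label{sec cantor}

In this section $\rho>0$ is fixed. We construct ten functions of two variables with a closure property (Lemma \ref{lem closure}): up to smooth terms, $\rho-\Delta$ applied to any one of them is a partial minimum of a sum of them.

Let $(\ve_k)_{k\ge1}$ satisfy
\begin{equation}\label{eps}
\ve_k\ge\frac1{8k^2},\qquad\sum_k\ve_k\le\frac12 .
\end{equation}
Start from $[0,1]$. At stage $k\ge1$, remove from each of the $2^{k-1}$ remaining intervals the central open interval of length $\delta_k=2^{1-k}\ve_k$. We call these the \emph{gaps of generation $k$}. Let $\ell_k$ be the length of the intervals left after stage $k$, and let $\gamma_k=\ell_k+\delta_k$. Then
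\begin{equation}\label{sizes}
2^{-k-2}k^{-2}\le\delta_k\le2^{-k},\qquad \sum_{i>k}\gamma_i=\ell_k\le2^{-k}.
\end{equation}
The resulting Cantor set is $E=\{\sum_kd_k\gamma_k:d_k\in\{0,1\}\}$. The gaps of generation $k$ are the intervals
\[
a+\ell_k+(0,\delta_k),\qquad a\in E_k:=\Big\{\sum_{i<k}d_i\gamma_i:d_i\in\{0,1\}\Big\}.
\]

\begin{definition}
Let $m\ge2$ be an integer. A function $\beta(x,w)$ of $x\in\R$ and a finite-dimensional parameter $w$ belongs to $\G_m$ if it vanishes when $x$ is not in a gap, and
\[
\beta(a+\ell_k+\delta_kz,w)=\delta_k^m\,b_k(z,w),\qquad a\in E_k,\quad 0<z<1.
\]
The profiles $b_k$ are required to be smooth and to vanish for $z\notin[\frac18,\frac78]$, and each of their derivatives (including order zero) must be bounded on each bounded set by a polynomial in $k$.
\end{definition}

By \eqref{sizes}, $\G_{m+1}\subset\G_m\subset C^{m-1}$. The class $\G_m$ is closed under sums, products, differentiation in $w$ and multiplication by smooth functions of $w$, and $\partial_x\G_{m+1}\subset\G_m$. Deleting finitely many generations from $\beta$ changes it by a smooth function.

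\paragraph{The staircases}
We distribute the digits of $E$ among five functions. For $1\le i\le5$ put $\gamma_{i,k}=\gamma_{5(k-1)+i}$ and $\bar\gamma_{i,k}=\sum_{l>k}\gamma_{i,l}$, so that $\bar\gamma_{i,k}<\gamma_{i,k}\le2^{5-5k}$. Fix a smooth $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac23]$ and $1$ on $[\frac34,\infty)$. Define $S_i:\R\to[0,1]$ on $E$ and on the gaps by
\[
S_i\Big(\sum_kd_k\gamma_k\Big)=\sum_kd_k\gamma_{i,k},\qquad
S_i(a+\ell_k+\delta_kz)=S_i(a)+\bar\gamma_{i,k}\vartheta(1-z)+\gamma_{i,k}\vartheta(z),
\]
and let it be constant on $(-\infty,0]$ and on $[1,\infty)$. On each outer quarter of a gap, $S_i$ equals its value at the adjacent endpoint. On the middle third it equals $S_i(a)$. Clearly
\begin{equation}\label{sumset}
S_1(E)+\cdots+S_5(E)=E .
\end{equation}

\begin{lemma}\label{lem stair}
Each $S_i$ is differentiable, and $S_i'\in\G_4$.
\end{lemma}
\begin{proof}
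We claim that $|S_i(x)-S_i(y)|\le C|x-y|^2$ for $x\in E$ and $y\in[0,1]$. If $y$ lies in the quarter of a gap nearest to $x$, we may replace it by the adjacent endpoint. We may also assume $y\ne x$. Take the smallest interval of the construction that contains both points, and let $k$ be the generation of its central gap. Then $|x-y|\ge\delta_k/4$, while $S_i$ oscillates by at most $2^{6-5k}$ on that interval. The claim follows from \eqref{sizes}.

Hence $S_i'=0$ off the gaps. On a gap of generation $k$,
\[
S_i'=\delta_k^4\cdot\delta_k^{-5}\big[\gamma_{i,k}\vartheta'(z)-\bar\gamma_{i,k}\vartheta'(1-z)\big],
\]
and $\delta_k^{-5}\gamma_{i,k}\le Ck^{10}$.
\end{proof}

\paragraph{The penalties}
Fix smooth functions $\vf,\tilde\vf:\R\to[0,1]$ as follows. The function $\vf$ is supported in $(\frac13,\frac23)$, and $\vf(\frac12)=1$. The function $\tilde\vf$ is supported in $[\frac18,\frac78]$, equals $1$ on $[\frac14,\frac13]\cup[\frac23,\frac34]$, and vanishes at $\frac12$. Let $\vf_k$ and $\tilde\vf_k$ equal $\vf(z)$ and $\tilde\vf(z)$ on the gaps of generation $k$, and $0$ elsewhere. Then $\Theta=\sum_k4^{5-5k}\tilde\vf_k$ belongs to $\G_5$, and
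\begin{equation}\label{Theta}
\dist(S_i(s),S_i(E))^2\le\Theta(s),\qquad s\in\R .
\end{equation}

One more variable $t$ will select a generation and a position within a gap. Let $\kappa(t)=4^{-1/t}$ for $t>0$ and $\kappa(t)=0$ for $t\le0$. Take smooth $\chi,\tilde\chi,\zeta:\R\to[0,1]$ such that $\chi$ and $\tilde\chi$ are supported in $(0,1)$, $\tilde\chi=1$ on the support of $\chi$, and $\zeta$ maps $\{\chi=1\}$ onto $[0,1]$. Let $\chi_k,\tilde\chi_k,\zeta_k$ be their compositions with the increasing affine map of $[\frac1{k+1},\frac1k]$ onto $[0,1]$. On this interval $4^{-k-1}\le\kappa\le4^{-k}$.

Let $q(i,k)$ be the least integer $q\ge1$ with $5(q-1)+i\ge k$. The indices $5(l-1)+i$ with $1\le l<q(i,k)$ and $1\le i\le5$ are exactly $1,\ldots,k-1$. Therefore
\begin{equation}\label{sumset k}
S_1(E_{q(1,k)})+\cdots+S_5(E_{q(5,k)})=E_k .
\end{equation}
Set $H_i(s,t)=\kappa(t)\sum_k\chi_k(t)\vf_{q(i,k)}(s)$, so that $0\le H_i\le\kappa$. If $q(i,k)=q$, then $5q-9\le k\le5q$. Also, each derivative of $\kappa\chi_k$ is at most $4^{-k}$ times a polynomial in $k$. Hence $H_i\in\G_5$.

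With $\lambda(s)=e^{\sqrt\rho\,(s+4)}$, our ten functions are
\begin{equation}\label{ten}
P_i(s,y)=\lambda(s)(y-S_i(s))^2,\qquad Q_i(s,t)=\Theta(s)+\kappa(t)-H_i(s,t),\qquad1\le i\le5 .
\end{equation}
They are of class $C^4$. The next lemma recovers much rougher functions from them.

\begin{lemma}\label{lem envelope}
Let $\beta\in\G_2$ vanish on the gaps of generations $1$ and $2$. Let $\mathcal W$ be a set of parameters on which $|b_k|,|\partial_zb_k|,|\partial_z^2b_k|\le\frac1{50}$ for all $k$ and $z$. Then there is a smooth function $\Phi$ such that, for all $x\in\R$ and $w\in\mathcal W$,
\begin{equation}\label{envelope}
\beta(x,w)=\min_{(s,y,t)\in[-4,4]^{11}}\Big\{\sum_{i=1}^5\big[P_i(s_i,y_i)+Q_i(s_i,t)\big]+\Phi(x,w,s,y,t)\Big\},
\end{equation}
and the minimum is attained in $[-2,2]^{11}$.
\end{lemma}
\begin{proof}
We first prove this for $x\in[0,1]$. For $w\in\mathcal W$, the function $\beta(\cdot,w)$ is $C^{1,1}$ with $|\beta_{xx}|\le\frac1{50}$, and $\beta=\beta_x=0$ on $E$. In particular
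\begin{equation}\label{beta small}
|\beta(x,w)|\le\tfrac1{100}\dist(x,E)^2 .
\end{equation}
Let $\alpha=\alpha(s)=(1+\sum_i1/\lambda(s_i))^{-1}$, which lies in $[\frac16,1]$ for $s\in[-4,4]^5$. Define
\[
c=\sum_k\tilde\chi_k(t)\Big[\ell_k+\delta_k\zeta_k(t)-\frac{\delta_k\,\partial_zb_k}{2\alpha}\Big],\qquad
d=\sum_k\tilde\chi_k(t)\,\delta_k^2\Big[b_k-\frac{(\partial_zb_k)^2}{4\alpha}\Big],
\]
where $b_k$ and $\partial_zb_k$ are evaluated at $(\zeta_k(t),w)$. On bounded sets, each derivative of the $k$th term is at most $2^{-k}$ times a polynomial in $k$. So $c$ and $d$ are smooth functions of $(w,s,t)$. For $w\in\mathcal W$ and $s\in[-4,4]^5$, \eqref{sizes} gives
\begin{equation}\label{cd}
|c|\le6\sqrt{\kappa(t)},\qquad|d|\le\kappa(t)/2 .
\end{equation}

Take $\Phi=(x-c-\sum_iy_i)^2+d$, and write $Y=\sum_iS_i(s_i)$. The minimum over $y\in\R^5$ of the expression in braces is
\[
\Gamma=\alpha\,(x-c-Y)^2+d+\sum_iQ_i(s_i,t).
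\]
It is attained at $y_i=S_i(s_i)+\alpha\,(x-c-Y)/\lambda(s_i)$. We show that $\Gamma\ge\beta(x,w)$.

\emph{Case 1: $H_i(s_i,t)>0$ for all $i$.} Then $\chi_k(t)>0$ for exactly one $k$, and each $s_i$ lies in the middle third of a gap of generation $q(i,k)$. By \eqref{sumset k}, $Y\in E_k$. Thus $x_0=Y+\ell_k+\delta_k\zeta_k(t)$ lies in the closure of a gap of generation $k$. Expanding the square gives
\begin{equation}\label{tangent}
\alpha\,(x-c-Y)^2+d=\beta(x_0,w)+\beta_x(x_0,w)(x-x_0)+\alpha\,(x-x_0)^2\ge\beta(x,w).
\end{equation}
Since $Q_i\ge0$, this suffices.

\emph{Case 2: $H_i(s_i,t)=0$ for some $i$.} By \eqref{cd},
\[
\Gamma\ge\tfrac16(x-c-Y)^2+\sum_i\Theta(s_i)+\tfrac12\kappa(t).
\]
By \eqref{sumset}, \eqref{Theta}, \eqref{cd} and the Cauchy--Schwarz inequality,
\[
\dist(x,E)^2\le\Big(|x-c-Y|+\sum_i\sqrt{\Theta(s_i)}+6\sqrt{\kappa(t)}\Big)^2\le(6+5+72)\,\Gamma .
\]
Now \eqref{beta small} gives $\Gamma\ge\beta(x,w)$.

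Equality is attained. If $x\in E$, take $t=0$ and $s\in E^5$ with $Y=x$; then $\Gamma=0$. If $x=a+\ell_k+\delta_kz$ lies in a gap, choose $t$ with $\chi_k(t)=1$ and $\zeta_k(t)=z$. By \eqref{sumset k} we can choose each $s_i$ to be the midpoint of a gap of generation $q(i,k)$, in such a way that $Y=a$. Then all the $Q_i$ vanish, and $x_0=x$ in \eqref{tangent}. In both cases the minimizing $y$ satisfies $|y_i-S_i(s_i)|\le|\beta_x(x,w)|/2\le1$.

It remains to allow all $x\in\R$. Let $I_1,\ldots,I_4$ be the intervals left after stage $2$, from left to right. The function $\beta(\cdot,w)$ vanishes outside them, and its restrictions to them are translates of one another. Choose a smooth $\pi:\R\to[0,1]$ which, on a small neighborhood of each $I_l$, is the translation taking $I_l$ to $I_2$. Choose a smooth $\eta:\R\to[0,1]$ supported in these neighborhoods and equal to $1$ on each $I_l$. Then $\beta(x,w)=\eta(x)\beta(\pi(x),w)$ for all $x$. Apply the case already proved to $w_0\beta(x,w)$, with parameters $(w,w_0)\in\mathcal W\times[0,1]$, and substitute $\pi(x)$ for $x$ and $\eta(x)$ for $w_0$.
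\end{proof}

\begin{definition}\label{def rep}
Write $x'=(x_1,x_2)$ and $x''=(s_0,y_0,s_1,y_1,\ldots,s_5,y_5,t)\in\R^{13}$. A function $g\in C^{1,1}_{\loc}(\R^2)$ is \emph{representable} if there are an index $i_0$ and a smooth $\Phi$ such that
\begin{equation}\label{U}
U(x',x'')=P_{i_0}(s_0,y_0)+\sum_{i=1}^5\big[P_i(s_i,y_i)+Q_i(s_i,t)\big]+\Phi(x',x'')
\end{equation}
has the following property. For every $x'\in[-6,6]^2$, the minimum of $U(x',\cdot)$ over $[-4,4]^{13}$ equals $g(x')$ and is attained in $[-2,2]^{13}$.
\end{definition}

Thus $U$ has eleven nonsmooth terms, and each depends on two of the variables $x''$ only. By Lemma \ref{lem envelope}, and because $P_1\ge0=P_1(0,0)$, the function
\begin{equation}\label{g0}
g_0(x')=c_0\sum_{k\ge3}\delta_k^2\,\vf_k(x_1)
\end{equation}
is representable for a small constant $c_0>0$. It will be the irregular part of the value function.

\begin{lemma}[Closure]\label{lem closure}
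Let $R$ be one of the ten functions \eqref{ten}, and let $C\in\R$. There is a representable $g$ such that $g-C(\rho-\Delta)R$ is smooth on $\R^2$.
\end{lemma}
\begin{proof}
Since $\lambda''=\rho\lambda$,
\[
(\Delta-\rho)P_i=\lambda(s)\big[2+2(S_i')^2-2(y-S_i)(S_i''+2\sqrt\rho\,S_i')\big].
\]
Also $Q_i-\kappa\in\G_5$. In either case $C(\rho-\Delta)R$ is, up to a smooth function, of the form
\[
g(x')=\beta_0(x_1,x')+S(x_1)\beta_1(x_1,x'),
\]
where $S=S_i$ for some $i$, and $\beta_0,\beta_1\in\G_3$ have the parameter $x'$. Consider the following function of $x$, with parameter $w=(x',s_0,y_0)$:
\[
\beta(x,w)=\beta_0(x,x')+\beta_1(x,x')\big[y_0-S'(x)(s_0-x_1)\big]+\frac{\beta_1(x,x')^2}{4\lambda(s_0)} .
\]
It belongs to $\G_3$. Its profiles as an element of $\G_2$ therefore tend to zero in $C^2$ on bounded sets as $k\to\infty$.

Delete the first $k_0$ generations from $\beta_0$ and $\beta_1$, and hence from $\beta$. This changes $g$ by a smooth function, since $S$ is smooth on each gap. For large $k_0$, the function $\beta$ satisfies the hypotheses of Lemma \ref{lem envelope} with $\mathcal W=[-6,6]^4$. We may also assume $|\beta_1|\le1$ and $|\beta_1|\,\|S''\|_\infty\le2$ for $x'\in[-6,6]^2$.

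Let $\pi_0:\R\to[-2,2]$ be smooth and equal to the identity on $[0,1]$. Writing $\beta_1=\beta_1(x_1,x')$ and completing the square, we find
\begin{align*}
&P_i(s_0,y_0)+(s_0-\pi_0(x_1))^2+\beta(x_1,w)-g(x')\\
&\qquad=\lambda(s_0)\Big(y_0-S(s_0)+\frac{\beta_1}{2\lambda(s_0)}\Big)^2
+\Big\{(s_0-\pi_0(x_1))^2+\beta_1\big[S(s_0)-S(x_1)-S'(x_1)(s_0-x_1)\big]\Big\}.
\end{align*}
If $\beta_1\ne0$, then $\pi_0(x_1)=x_1$. So by Taylor's formula the expression in braces is nonnegative, and it vanishes at $s_0=\pi_0(x_1)$. The right side therefore has minimum $0$, attained at a point $(s_0,y_0)\in[-2,2]^2$. Replacing $\beta(x_1,w)$ by its representation \eqref{envelope} finishes the proof.
\end{proof}

\section{Regularity of Value Function beyond Second Order}

We now state the two theorems, starting with the case in which the jump operator is smoothing.

\subsection{Special Case: Smooth L\'evy Density}

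A function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities. The costs $K+|\xi|$ and $K+|\xi|_1$ are examples.

\begin{theorem}[\boldmath$W^{2+\theta,p}_{\loc}$-Regularity]\label{thm smooth}
Let $n\ge1$ and assume {\rm(A1)--(A5)}. Suppose that $\mu,\sigma,f$ are smooth, $B$ is semialgebraic, $j(x,z)=z$, and $\nu$ has a density in $C_c^\infty(\Rn)$, possibly zero. Then $u\in W^{2+\theta,p}_{\loc}(\Rn)$ whenever $1\le p<\infty$ and $0<\theta<1/p$.
\end{theorem}

The proof is in the appendix.

\subsection{Atomic L\'evy Measures}

When $\nu$ has atoms, all of this gain can be lost.

\begin{theorem}[Optimality of the Order Two]\label{thm main}
Let $n\ge15$ and $K>0$. There is a finitely supported probability measure $\nu_0$ on $\Rn$ with the following property. For all $r,\Lambda>0$ and every modulus $\omega$, there is a smooth $f\ge0$, constant outside a compact set, such that the value function of the model problem \eqref{model} with $\nu=\Lambda\nu_0$ satisfies:
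\begin{enumerate}
\item[(i)] $u\notin W^{2+\theta,p}_{\loc}(\Rn)$ for every $0<\theta<1$ and $1\le p<\infty$;
\item[(ii)] for some bounded open set $\co$,
\[
\limsup_{h\downarrow0}\frac1{\omega(h)}\int_\co|u_{x_1x_1}(x+he_1)-u_{x_1x_1}(x)|\,dx=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm Keep $\mu,\sigma,f,B$ and $r$ as in the example, and either remove the jumps or mollify $\nu$, however slightly. By Theorem \ref{thm smooth}, the new value function lies in $W^{2+\theta,p}_{\loc}$ for all $\theta<1/p$.}
\end{remark}

\begin{remark}
{\rm The example has bounded second derivatives. Indeed, $D_x^2J_x[V]\le r^{-1}\|D^2f\|_\infty I$ for every control of finite cost, so $u$ is semiconcave, and the construction gives $\Delta u\in L^\infty$. We do not claim that $15$ is the least possible dimension. We also do not know whether such an example exists for the Euclidean cost $K+|\xi|$.}
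\end{remark}

\section{Proof of Theorem \ref{thm main}}

We build a solution $w$ of \eqref{HJB} from finitely many cells and read off $f$ from it. Each cell has a \emph{target box}, on an inner part of which $w$ is a function \eqref{U} plus an affine function. It also has a \emph{departure box}, on an inner part of which $w$ is the corresponding minimum $g$ plus an affine function. Impulses lead from a departure box to the target box of the same cell. Poisson jumps lead from a target box to the departure boxes of other cells.

\paragraph{Step 1: Normalization}
For $c>0$, the function $c\,u(x/c)$ is the value function of the model problem with fixed cost $cK$, discount rate $r/c^2$, jump rate $\Lambda/c^2$, jump sizes multiplied by $c$, and running cost $c^{-1}f(x/c)$. Since $r,\Lambda,\omega$ are arbitrary, we may assume $K=100n$.

Choose $k_1<k_2<\cdots$ with $\omega(2^{-k_l})\le4^{-l}$. Let $\ve_k=1/(8k^2)+2^{-l-2}$ if $k=k_l$, and $\ve_k=1/(8k^2)$ for all other $k$. Then \eqref{eps} holds.

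Put $N_0=121n(n-1)$, and call the functions \eqref{ten} $R_1,\ldots,R_{10}$. By Lemma \ref{lem closure} there are representable $g_1,\ldots,g_{10}$ such that
\begin{equation}\label{gb}
(\rho-\Delta)R_b-\frac\Lambda{N_0}\,g_b\quad\text{is smooth},\qquad1\le b\le10 .
\end{equation}
Let $g_0$ be as in \eqref{g0}, and let $U_0,\ldots,U_{10}$ represent $g_0,\ldots,g_{10}$. Multiply all the $R_b$, $g_b$ and $U_b$ by one small positive constant, keeping their names, so that
\[
|U_b|\le1\ \text{ on }[-6,6]^{15},\qquad|g_b|,\ |\partial_1g_b|,\ |\partial_2g_b|\le1\ \text{ on }[-6,6]^2 .
\]
If $n>15$, regard $U_b$ as a function on $\R^2\times\R^{n-2}$ that does not depend on the extra variables.

\paragraph{Step 2: The cells and the jump law}
A \emph{cell} is a triple $\alpha=(b,k,l)$ with $0\le b\le10$ and distinct $k,l\in\{1,\ldots,n\}$. It splits $x\in\Rn$ into $x'=(x_k,x_l)$ and the remaining coordinates $x''$, taken in their natural order. With this splitting, put
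\[
U_\alpha(x)=U_b(x',x''),\qquad g_\alpha(x)=g_b(x'),\qquad\Q_\alpha(c_1,c_2)=\{|x'|_\infty<c_1,\ |x''|_\infty<c_2\}.
\]
Let $\mathbf 1_\alpha$ be the vector with $x'=0$ and $x''=(1,\ldots,1)$.

Each of the eleven nonsmooth terms of $U_\alpha$ has the form $R_{b'}(x_{k'},x_{l'})$ with $k',l'\notin\{k,l\}$. Let $\mathcal S(\alpha)$ be the set of the eleven cells $(b',k',l')$ that arise in this way. Then $\alpha\notin\mathcal S(\alpha)$, and
\begin{equation}\label{nest}
\Q_\alpha(6,4)\subset\Q_{\alpha'}(4,6),\qquad\alpha'\in\mathcal S(\alpha).
\end{equation}
By \eqref{gb},
\begin{equation}\label{supply}
(\rho-\Delta)U_\alpha-\frac\Lambda{N_0}\sum_{\alpha'\in\mathcal S(\alpha)}g_{\alpha'}\quad\text{is smooth on }\Rn .
\end{equation}

Number the cells by distinct positive integers $\iota(\alpha)$, and set
\[
o_\alpha=200n\,2^{\iota(\alpha)}(e_1-e_2),\qquad a_\alpha=o_\alpha+20\cdot\mathbf 1_\alpha .
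\]
The target box, the departure box and the core of the departure box are
\[
\Tar_\alpha=o_\alpha+\Q_\alpha(6,4),\qquad\Dep_\alpha=a_\alpha+\Q_\alpha(5,7),\qquad\Dep^0_\alpha=a_\alpha+\Q_\alpha(4,6).
\]
All the target and departure boxes are disjoint, and boxes of different cells are at distance more than $54n$. There are $N_0$ pairs $(\alpha,\alpha')$ with $\alpha'\in\mathcal S(\alpha)$, and we define
\[
\nu_0=\frac1{N_0}\sum_\alpha\sum_{\alpha'\in\mathcal S(\alpha)}\delta_{a_{\alpha'}-o_\alpha}.
\]
In Section \ref{sec cantor} the index $i_0$ was $1$ for $g_0$, and was $i$ for $R=P_i$ or $R=Q_i$. So $\nu_0$ does not depend on $r$, $\Lambda$ or $\omega$.

We record two properties of the atoms. First, suppose that $x\in\Tar_\alpha$, $\alpha_1'\in\mathcal S(\alpha_1)$ and $x+a_{\alpha_1'}-o_{\alpha_1}\in\Dep_{\alpha_2}$. Then $|o_\alpha+o_{\alpha_1'}-o_{\alpha_1}-o_{\alpha_2}|_\infty\le33$, which forces
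\[
2^{\iota(\alpha)}+2^{\iota(\alpha_1')}=2^{\iota(\alpha_1)}+2^{\iota(\alpha_2)} .
\]
Since $\alpha_1'\ne\alpha_1$, we get $\alpha_1=\alpha$. Together with \eqref{nest}, this proves:
\begin{itemize}
\item[(a)] For $\alpha'\in\mathcal S(\alpha)$, the atom $a_{\alpha'}-o_\alpha$ moves $\Tar_\alpha$ into $\Dep^0_{\alpha'}$. No other atom moves a point of $\Tar_\alpha$ into a departure box.
\end{itemize}
Second, let $\Sigma(x)=x_1+\cdots+x_n$ and $\Sigma_0=20(n-2)>14n$. Every atom $z$ has $\Sigma(z)=\Sigma_0$. Moreover $|\Sigma|<6n$ on the target boxes, and $|\Sigma-\Sigma_0|<7n$ on the departure boxes. For the half-space $\Pi=\{\Sigma>7n\}$ this gives:
\begin{itemize}
\item[(b)] The closures of the departure boxes lie in $\Pi$. For every atom $z$, the sets $\Pi+z$ and $\Tar_\alpha+z$ lie in $\Pi$, and $\Pi+z$ meets no departure box.
\end{itemize}

\paragraph{Step 3: The departure boxes}
Let
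\[
\psi_\alpha(x)=g_\alpha(x-o_\alpha)+\mathbf 1_\alpha\cdot(x-o_\alpha).
\]
On $\Tar_\alpha\cup\Dep_\alpha$ this function satisfies $|\psi_\alpha|\le27n$ and is $1$-Lipschitz for $|\cdot|_1$. Put $\Psi=K/2+\psi_\alpha$, and choose a smooth domain $\Omega$ with $\Dep_\alpha^0\Subset\Omega\Subset\Dep_\alpha$. For a constant $M$, use Lemma \ref{lem obstacle} to solve
\[
\max\big((\rho-\Delta)v-M,\ v-\Psi\big)=0\ \text{ in }\Omega,\qquad v=\Psi-1\ \text{ on }\partial\Omega .
\]
Let $d=\dist(\Dep_\alpha^0,\partial\Omega)$. For $M$ large, $\Psi-1$ and all the functions $\Psi-|x-x_0|^2/d^2$ with $x_0\in\Dep_\alpha^0$ are subsolutions. Hence $v\ge\Psi-1\ge0$, and the contact set $Z_\alpha=\{v=\Psi\}$ contains $\Dep_\alpha^0$.

The set $Z_\alpha$ is a compact subset of $\Omega$, and $v$ is smooth in $\Omega\setminus Z_\alpha$. Multiply $v$ by a cutoff in $C_c^\infty(\Omega;[0,1])$ that equals $1$ near $Z_\alpha$, and sum over the cells. We obtain a function $w^0\in C^1(\Rn)$, supported in the departure boxes, such that
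\begin{gather}
0\le w^0\le K/2+\psi_\alpha\ \text{ on }\Dep_\alpha,\qquad w^0=K/2+\psi_\alpha\ \text{ on }Z_\alpha,\label{w0}\\
(\rho-\Delta)w^0=F-m.\label{w0 eq}
\end{gather}
Here $F\in C_c^\infty(\Rn)$, and $m$ is bounded, nonnegative and zero outside $\bigcup_\alpha Z_\alpha$.

\paragraph{Step 4: The effect of the jumps}
With $G=(\rho-\Delta)^{-1}$, set
\[
w^1=\sum_{k\ge1}(GT)^kw^0 .
\]
The operator $GT$ has norm at most $\Lambda/\rho<1$ on the continuous functions vanishing at infinity. So $w^1$ is such a function, and
\begin{equation}\label{w1}
(\rho-\Delta)w^1=Tw^0+Tw^1,\qquad\Ell(w^0+w^1)=F-m .
\end{equation}
By (b), $Tw^0=0$ on $\Pi$, and $w^1\in C^k(\Pi)$ implies $Tw^1\in C^k(\Pi)$. Elliptic regularity and induction on $k$ show that $w^1$ is smooth in $\Pi$. By (b) again, $Tw^1$ is smooth in every target box.

By (a) and \eqref{w0}, for $x\in\Tar_\alpha$ we have
\[
Tw^0(x)=\frac\Lambda{N_0}\sum_{\alpha'\in\mathcal S(\alpha)}g_{\alpha'}(x-o_\alpha)+\text{an affine function}.
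\]
Define
\[
\widehat U_\alpha(x)=-K/2+U_\alpha(x-o_\alpha)+\mathbf 1_\alpha\cdot(x-o_\alpha).
\]
Comparing \eqref{w1} with \eqref{supply}, we see that $(\rho-\Delta)(w^1-\widehat U_\alpha)$ is smooth in $\Tar_\alpha$. Therefore
\begin{equation}\label{key}
w^1-\widehat U_\alpha\quad\text{is smooth in }\Tar_\alpha .
\end{equation}

\paragraph{Step 5: Smooth corrections}
Choose $\phi\in C_c^\infty(\Rn)$ with $|w^1-\phi|\le1$, and $\eta\in C_c^\infty(\Pi;[0,1])$ equal to $1$ on the departure boxes. Let $w^2=(1-\eta)(w^1-\phi)$. Then $|w^2|\le1$, $w^2=0$ on the departure boxes, and $w^2-w^1\in C_c^\infty$. Choose $\eta_\alpha\in C_c^\infty(\Tar_\alpha;[0,1])$ equal to $1$ on $o_\alpha+\Q_\alpha(5,3)$, and define
\[
w=w^0+w^2+\sum_\alpha\eta_\alpha(\widehat U_\alpha-w^2).
\]
By \eqref{key}, $w-w^0-w^1\in C_c^\infty$. Thus $w$ is continuous and vanishes at infinity, and $\Delta w$ is bounded. Since $\Ell$ maps $C_c^\infty$ into itself, \eqref{w1} gives
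\begin{equation}\label{f0}
\Ell w=f_0-m\qquad\text{with }f_0\in C_c^\infty(\Rn).
\end{equation}

\paragraph{Step 6: Verification}
On $\Tar_\alpha$, the value of $w$ is a convex combination of $\widehat U_\alpha\le-1$ and $w^2\in[-1,1]$. Also $\widehat U_\alpha\ge-K/2+\psi_\alpha$ there, by Definition \ref{def rep}. Hence
\[
-K/2+\psi_\alpha\le w\le1\ \text{ on }\Tar_\alpha,\qquad0\le w\le K/2+\psi_\alpha\ \text{ on }\Dep_\alpha,\qquad|w|\le1\ \text{ elsewhere}.
\]
We claim that $w(x)-w(y)\le K+|x-y|_1$ for all $x,y$, that is, $w\le\M w$. If $x$ is in no departure box or $y$ is in no target box, then $w(x)-w(y)\le K/2+27n+1\le K$. If $x\in\Dep_\alpha$ and $y\in\Tar_{\alpha_1}$, then
\[
w(x)-w(y)\le K+\psi_\alpha(x)-\psi_{\alpha_1}(y)\le K+|x-y|_1 .
\]
The last inequality follows from the Lipschitz bound when $\alpha_1=\alpha$, and from $|x-y|_1\ge54n$ otherwise.

Next, $w=\M w$ on $Z_\alpha$. Let $x\in Z_\alpha$ and write $x-o_\alpha=(x',x'')$. Then $|x'|_\infty<5$, and every coordinate of $x''$ exceeds $13$. Let $y''\in[-2,2]^{n-2}$ be a minimizer from Definition \ref{def rep}, and put $y=o_\alpha+(x',y'')$. Then $\eta_\alpha(y)=1$, so $w(y)=-K/2+\psi_\alpha(y)$. Consequently
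\[
w(x)-w(y)=K+\mathbf 1_\alpha\cdot(x-y)=K+|x-y|_1 .
\]

Together with \eqref{f0}, these two facts give $\max(\Ell w-f_0,\,w-\M w)=0$ almost everywhere. Choose a constant $C$ such that $f=f_0+rC\ge0$. By Lemma \ref{lem verification}, the value function for this $f$ is $u=w+C$.

\paragraph{Step 7: Irregularity}
Take $\alpha=(0,1,2)$ and $\co=\Dep_\alpha^0$. On $\co$, the function $u$ is a translate of $g_0$ plus an affine function. Let $h_k=\delta_k/3\le2^{-k}$. A shift by $h_k$ moves the middle third of a gap of generation $k\ge3$ onto its last third. On the former, $\partial_1^2g_0$ is a fixed positive multiple of $\vf''(z)$, and on the latter it vanishes. The gaps of generation $k$ have total length $\ve_k$. Therefore
\[
\int_\co|u_{x_1x_1}(x+h_ke_1)-u_{x_1x_1}(x)|\,dx\ge c\,\ve_k,\qquad k\ge3,
\]
with $c>0$ independent of $k$. If $u$ were in $W^{2+\theta,p}_{\loc}$, the left side would be $O(2^{-k\theta})$, contradicting $\ve_k\ge1/(8k^2)$. This proves (i). For $k=k_l$ we have $\ve_k/\omega(h_k)\ge2^{l-2}$, which proves (ii). \hfill$\Box$

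\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BEM} E.~Bayraktar, T.~Emmerling, and J.-L.~Menaldi. On the impulse control of jump diffusions. \emph{SIAM J. Control Optim.}, 51:2612--2637, 2013.

\bibitem{Bernard} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124:221--229, 2010.

\bibitem{Brezis} H.~Brezis. Seuil de r\'egularit\'e pour certains probl\`emes unilat\'eraux. \emph{C. R. Acad. Sci. Paris S\'er. A}, 273:35--37, 1971.

\bibitem{BK} H.~Brezis and D.~Kinderlehrer. The smoothness of solutions to nonlinear variational inequalities. \emph{Indiana Univ. Math. J.}, 23:831--844, 1974.

\bibitem{CF} L.~A.~Caffarelli and A.~Friedman. Regularity of the solution of the quasi-variational inequality for the impulse control problem, I and II. \emph{Comm. Partial Differential Equations}, 3:745--753, 1978, and 4:279--291, 1979.

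\bibitem{CG} Y.-S.~A.~Chen and X.~Guo. Impulse control of multi-dimensional jump diffusions in finite time horizon. arXiv:1111.1440, 2011.

\bibitem{DGW} M.~H.~A.~Davis, X.~Guo, and G.~Wu. Impulse control of multidimensional jump diffusions. \emph{SIAM J. Control Optim.}, 48:5276--5293, 2010.

\bibitem{Friedman} A.~Friedman. \emph{Variational Principles and Free-Boundary Problems}. Wiley, 1982.

\bibitem{Grinberg} E.~L.~Grinberg. On the smoothness hypothesis in Sard's theorem. \emph{Amer. Math. Monthly}, 92:733--734, 1985.

\bibitem{GW} X.~Guo and G.~Wu. Smooth fit principle for impulse control of multidimensional diffusion processes. \emph{SIAM J. Control Optim.}, 48:594--617, 2009.

\bibitem{Jain} R.~Jain. The classical stochastic impulse control problem. arXiv:1510.06317, 2015.

\bibitem{Kiselman} C.~O.~Kiselman. How smooth is the shadow of a smooth convex body? \emph{J. London Math. Soc. (2)}, 33:101--109, 1986.

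\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Yomdin} Y.~Yomdin. On functions representable as a supremum of a family of smooth functions. \emph{SIAM J. Math. Anal.}, 14:239--246, 1983.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm smooth}}

We approximate $u$ locally, to within $\ve^k$, by solutions of obstacle problems with semialgebraic obstacles. Their higher norms grow like a power of $1/\ve$ that does not depend on $k$, and the theorem follows by interpolation. Two known facts are used.

\emph{Complexity.} For each $q$ there is a constant $c(q)$ with the following property. Consider a first-order formula with at most $q$ real variables, free or quantified, built from $N$ polynomials of degree at most $d$. Any subset of $\R$ that it defines is a union of at most $(2Nd)^{c(q)}$ points and intervals. This follows from the bound on the size of a cylindrical algebraic decomposition \cite[Chapter 11]{BPR}.

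\emph{Regularization} \cite{LL,Bernard}. For bounded $\phi$, let
\[
\mathsf I_\ve\phi(x)=\inf_y\Big(\phi(y)+\frac{|x-y|^2}{2\ve}\Big),\qquad\mathsf S_\ve\phi=-\mathsf I_\ve(-\phi),\qquad\mathsf R_\ve=\mathsf S_\ve\mathsf I_{2\ve}\mathsf S_\ve .
\]
The operator $\mathsf R_\ve$ preserves order and commutes with adding constants, so it does not increase uniform distances. The function $\mathsf R_\ve\phi$ is $C^{1,1}$, with $|D^2\mathsf R_\ve\phi|\le1/\ve$. Moreover $\mathsf R_\ve\phi\ge\phi$ if $D^2\phi\ge-I/\ve$, and $\mathsf R_\ve\phi\le\phi$ if $D^2\phi\le I/\ve$.

\medskip
Since $\nu$ has a density in $C_c^\infty$, the function $\tilde f=f+Tu$ is smooth. As $Lu=\tilde f$ in $\C$, the function $u$ is smooth in $\C$.

Fix $x_0$, let $\Omega_R$ be the ball of radius $R$ about $x_0$, and put
\[
\zeta=(1-|x-x_0|^2)_+^4,\qquad v=\zeta u,\qquad g=\zeta\,\M u,\qquad F=\zeta\tilde f+L(\zeta u)-\zeta Lu .
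\]
By Lemma \ref{lem DGW}, $g$ is semiconcave on $\Rn$, $F\in W^{1,1}\cap L^\infty$, and $\max(Lv-F,\,v-g)=0$ almost everywhere. Fix an integer $k\ge2$. Below, constants $C$ may depend on $k$ but not on $\ve$, and $\ve$ is sufficiently small. We write $\delta_h\phi=\phi(\cdot+h)-\phi$, with $|h|\le\frac14$.

\begin{lemma}\label{lem approx}
There are an exponent $c\ge1$, depending only on $n$, and functions $g_\ve\in C^{1,1}(\Rn)$ such that
\[
v\le g_\ve\le g+C\ve^k,\qquad\|g_\ve\|_{W^{2,\infty}}\le C/\ve,\qquad\|\delta_hD^2g_\ve\|_{L^1(\Omega_3)}\le C\ve^{-c}|h| .
\]
\end{lemma}
\begin{proof}
Let $D\subset\C$ be the compact set given by Lemma \ref{lem DGW} for $\Omega_1$. Cover it by the $O(\ve^{-n})$ closed grid cubes $Q$ of side $\ve$ that meet it. They lie in a fixed compact subset of $\C$. Let $p_Q$ be the Taylor polynomial of $u$ of degree $k-1$ at the center of $Q$, and set
\[
\tilde g(x)=\zeta(x)\,\min_Q\,\inf_{y\in Q}\,\big(p_Q(y)+B(y-x)\big).
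\]
Then $|\tilde g-g|\le C\ve^k$ on $\Rn$.

By Sobolev embedding, $v\in C^{1,1-1/(2k)}$. Its mollification at scale $\ve^k$ is therefore within $C\ve^k$ of $v$, and has Hessian bounded by $C\ve^{-1/2}\le1/\ve$. Since $v\le g$ and $g$ is semiconcave, the properties of $\mathsf R_\ve$ give $v-C\ve^k\le\mathsf R_\ve g\le g$. Hence $g_\ve=\mathsf R_\ve\tilde g+C\ve^k$, with a suitable $C$, satisfies the first two claims.

Fix a line in $\Rn$, indices $i,l$ and a level $y\in\R$. Consider the points of the line at which $\partial_i\partial_lg_\ve$ exists and exceeds $y$. They form a set defined by a first-order formula whose number of variables depends only on $n$. Indeed, the minimum over $Q$ is a disjunction under a single block of quantifiers, and each further infimum, supremum or derivative adds a fixed number of variables. The formula involves $O(\ve^{-n})$ polynomials, with degrees bounded in terms of $k$ and $B$. So the set has at most $C\ve^{1-c}$ components, for some $c=c(n)$.

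Each component contributes at most $2|h|$ to the $L^1$ distance between the indicator of the set and its translate by $h$ along the line. Integrate over the levels $|y|\le1/\ve$, and then over the lines parallel to $h$ that meet $\Omega_3$. This proves the last claim.
\end{proof}

Since $g_\ve\ge v=0$ on $\partial\Omega_3$, Lemma \ref{lem obstacle} provides a solution of
\[
\max(Lv_\ve-F,\,v_\ve-g_\ve)=0\ \text{ in }\Omega_3,\qquad v_\ve=0\ \text{ on }\partial\Omega_3 .
\]

\begin{lemma}\label{lem BV}
We have $|v_\ve-v|\le C\ve^k$ and $|Lv_\ve|\le C/\ve$ in $\Omega_3$, and $\|\delta_hLv_\ve\|_{L^1(\Omega_2)}\le C\ve^{-c}|h|$.
\end{lemma}
\begin{proof}
The function $v$ is a subsolution, so $v\le v_\ve$. With $C$ as in Lemma \ref{lem approx}, consider the open set $\{v_\ve-C\ve^k>v\}$. There $v<g$, and hence $Lv=F\ge L(v_\ve-C\ve^k)$. By the maximum principle the set is empty. This proves the first claim.

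Almost everywhere, $Lv_\ve$ equals $F$ or $Lg_\ve$. This gives the second claim, and also $\|v_\ve\|_{W^{2,2}(\Omega_3)}\le C/\ve$.

Put $y=g_\ve-v_\ve\ge0$ and $m=F-Lv_\ve\ge0$. Then $my=0$ and $Ly=m-F+Lg_\ve$. Since the coefficients of $L$ are smooth, the function $\phi=\delta_hy$ satisfies
\[
L\phi=\delta_hm+e,\qquad\|e\|_{L^1(\Omega_{5/2})}+\|\phi\|_{L^1(\Omega_{5/2})}\le C\ve^{-c}|h| .
\]
Where $\phi>0$ we have $m(\cdot+h)=0$, so $\delta_hm\le0$. Where $\phi<0$ we have $m=0$, so $\delta_hm\ge0$. Almost everywhere on $\{\phi=0\}$ we have $L\phi=0$, so $|\delta_hm|=|e|$. By Kato's inequality,
\[
L|\phi|\le(\sgn\phi)\,L\phi\le|e|-|\delta_hm|
\]
in the sense of distributions. Test this against a nonnegative $\eta\in C_c^\infty(\Omega_{5/2})$ that equals $1$ on $\Omega_2$. We get
\[
\int_{\Omega_2}|\delta_hm|\le\int\eta|e|+\int|L^*\eta|\,|\phi|\le C\ve^{-c}|h| .
\]
Since $Lv_\ve=F-m$ and $F\in W^{1,1}$, the last claim follows.
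\end{proof}

\emph{Proof of Theorem \ref{thm smooth}.}
Let $1<p<\infty$ and $\theta<\theta'<1/p$. By Lemma \ref{lem BV},
\[
\|\delta_hLv_\ve\|_{L^p(\Omega_2)}\le C\ve^{-c}|h|^{1/p},
\]
so $\|Lv_\ve\|_{W^{\theta',p}(\Omega_2)}\le C\ve^{-c}$. Interior elliptic estimates give $\|v_\ve\|_{W^{2+\theta',p}(\Omega_1)}\le C\ve^{-c}$. With $\vartheta=(2+\theta)/(2+\theta')<1$, interpolation between $L^p$ and $W^{2+\theta',p}$ yields
\[
\|v_\ve-v_{\ve/2}\|_{W^{2+\theta,p}(\Omega_1)}\le C\ve^{k(1-\vartheta)-c\vartheta}.
\]
As $c$ does not depend on $k$, we can choose $k$ so that the exponent is positive. Along $\ve=2^{-l}$, the functions $v_\ve$ then converge in $W^{2+\theta,p}(\Omega_1)$, and their limit is $v=\zeta u$. Since $\zeta$ is smooth and positive in $\Omega_1$ and $x_0$ is arbitrary, $u\in W^{2+\theta,p}_{\loc}(\Rn)$.

For $p=1$, choose $q>1$ and $\theta'$ with $\theta<\theta'<1/q$, and use $W^{2+\theta',q}_{\loc}\subset W^{2+\theta,1}_{\loc}$. \hfill$\Box$

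\end{document}
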